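# Recovering the Initial Measure from the Kullback-Leibler Divergence along its Wasserstein-Fisher-Rao Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a known target on $\mathbb R^d$. Suppose that a gradient flow of the Kullback-Leibler (KL) divergence is observed only through the curve $t\mapsto \mathrm{KL}(\rho_t\|\pi)$. Does this curve determine $\rho_0$ up to the symmetries of $\pi$? In the Fisher-Rao geometry it does not. In the Wasserstein geometry it does not either, even for a Gaussian target on the line, because the MMSE conjecture is false. We show that combining the two geometries reverses the answer. For every initial density whose potential has Hessian bounded above, in every dimension, and for almost every Gaussian target, the Wasserstein-Fisher-Rao curve determines $\rho_0$ up to reflections. No moment assumption is needed, and the same holds for Rényi divergences of order $q>1$. On the line, a target with transcendental variance works for all such initial densities at once. The proof inverts an expansion of the curve in decaying exponentials.

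## 1 Introduction

Many methods for sampling from $\pi\propto e^{-V_*}$ approximate a gradient flow of $\mathrm{KL}(\cdot\|\pi)$. The Wasserstein (W) geometry gives Langevin diffusion (Jordan et al., 1998), and the Fisher-Rao (FR) geometry gives birth-death dynamics. The Wasserstein-Fisher-Rao (WFR) geometry runs the two together (Lu et al., 2019; 2022).

Domingo-Enrich & Pooladian (2023) computed the whole convergence curve of the FR flow. If $Y=\log\frac{\rho_0}{\pi}(X)$, with $X\sim\pi$, has exponential moments near zero and cumulants $\kappa_n$, then for large $t$
$$\mathrm{KL}(\rho^{\rm FR}_t\|\pi)=\sum_{n\ge2}\frac{\kappa_n}{n(n-2)!}\,e^{-nt}.\tag{1}$$
Their simulations also suggested that the W and FR rates add along the WFR flow. Crucinio & Pathiraja (2026) proved a bound of this additive form in the strongly log-concave case.

These results start from $\rho_0$ and describe the curve. An expansion as complete as (1) invites the converse question: *can the initial measure be read off from the curve?*

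For the FR flow it cannot, since the curve depends only on the law of $Y$. On the line, let $\Phi$ be the distribution function of $\pi$, and let $\psi$ be a small smooth function with short support and integral zero. Varying $c$ in $\rho_0=(1+\psi(\Phi-c))\pi$ gives a continuum of densities with one curve.

For the W flow with a Gaussian target on the line, the question is essentially the MMSE conjecture of Guo et al. (2011). It asserts that the entropy along the heat flow determines a law up to isometry. Ledoux (2016) and Mansanarez et al. (2023) proved it for moment-determinate laws under conditions on their cumulants, and it is known for pairs of finitely supported laws. The difficulty is that the $n$-th coefficient of the large-time expansion gives only the *square* of the $n$-th cumulant. The conjecture was recently disproved (arXiv:2612.27963).

To our knowledge, the question has not been considered for the WFR flow.

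### 1.1 Main contributions

We prove that for almost every Gaussian target on $\mathbb R^d$, the WFR curve identifies $\rho_0$ up to the $2^d$ symmetries of the target (Theorem 1). On the line, with a transcendental variance, no initial density in our class is exceptional (Theorem 2). In contrast with the positive results above, Theorem 1 holds in all dimensions, and neither theorem assumes finite moments, symmetry or sign conditions. Our class contains the Gaussian smoothing of every probability measure, so it contains smoothed counterexamples to the MMSE conjecture.

The mechanism is the addition of rates. Each Hermite mode of $\log(\rho_t/\pi)$ decays at its Langevin rate plus one, so a product of $k$ modes carries an extra factor $e^{-kt}$. Products that share an exponent under the W flow are therefore separated according to their number of factors. This supplies the missing signs.

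Our expansion and its asymptotic coordinates follow the normal form method of Foias & Saut (1987) for the Navier-Stokes equations. The uniqueness argument adapts the Dirichlet quotient method of Agmon & Nirenberg (1967) and Bardos & Tartar (1973) to potentials of quadratic growth.

**Notation.** We write $\langle f\rangle_\rho=\int f\,d\rho$. For $n\in\mathbb N^d$, the symbols $|n|$, $n!$, $x^n$ and $n\le N$ have their usual multi-index meanings, and $e_j$ is the $j$-th unit vector. Positive constants $c,C$ may change from line to line.

## 2 Background

### 2.1 Definitions

For $q>1$, the Rényi divergence is $\mathcal R_q(\rho\|\pi)=\frac1{q-1}\log\langle(\rho/\pi)^q\rangle_\pi$, and we set $\mathcal R_1=\mathrm{KL}$. From now on $\rho_t$ denotes the WFR flow,
$$\partial_t\rho_t=\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}{\pi}\Big)-\rho_t\Big(\log\frac{\rho_t}\pi-\mathrm{KL}(\rho_t\|\pi)\Big).\tag{2}$$

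### 2.2 The flow toward a Gaussian target

Let $\pi=\mathcal N(m,\Sigma)$, and let $\lambda=(\lambda_1,\dots,\lambda_d)$ list the eigenvalues of $\Sigma^{-1}$. We use centered and rescaled coordinates along the principal axes, in which $\pi=\mathcal N(0,I)$. A *symmetry* is a map $x\mapsto(\sigma_1x_1,\dots,\sigma_dx_d)$ with $\sigma\in\{\pm1\}^d$. Put
$$\Delta_\lambda=\sum_j\lambda_j\partial_j^2,\qquad L=\Delta_\lambda-\sum_j\lambda_jx_j\partial_j,\qquad \Gamma(u,w)=\sum_j\lambda_j\,\partial_ju\,\partial_jw.$$
The flow (2) is given by $\rho_t=e^{v_t}\pi/Z_t$, where $Z_t=\langle e^{v_t}\rangle_\pi$ and
$$\partial_tv=Lv+\Gamma(v,v)-v,\qquad v_0=\log(\rho_0/\pi)+\text{const}.\tag{3}$$
Adding a multiple of $e^{-t}$ to $v$ preserves both the equation and $\rho_t$. Symmetries commute with the flow and leave every curve $\mathcal R_q(\rho_t\|\pi)$ unchanged.

### 2.3 Hermite polynomials

The monic Hermite polynomials $(H_n)_{n\in\mathbb N^d}$ are orthogonal under $\pi$. They satisfy
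$$LH_n=-(\lambda\cdot n)H_n,\quad \langle H_n^2\rangle_\pi=n!,\quad \langle H_n\rangle_{\mathcal N(b,I)}=b^n,\quad \langle H_n\,\partial_jf\rangle_\pi=\langle H_{n+e_j}f\rangle_\pi.$$
Let $\mathcal P_N=\mathrm{span}\{H_n:n\le N\}$, so that $\Gamma(\mathcal P_N,\mathcal P_{N'})\subset\mathcal P_{N+N'}$.

We use two standard properties of $P_t=e^{tL}$, valid for $2\le p<\infty$ (Bakry et al., 2014). It is bounded from $L^2(\pi)$ to $L^p(\pi)$ for large $t$, and $\|\nabla P_tf\|_{L^p(\pi)}\le Ct^{-1/2}\|f\|_{L^p(\pi)}$.

## 3 Main result

We work under two assumptions.

**(A1)** $\rho_0=e^{-V_0}$ is a probability density with $V_0\in C^2$ and $\nabla^2V_0\preceq\beta I$ for some $\beta>0$.

**(A2)** The numbers $1,\lambda_1,\dots,\lambda_d$ are linearly independent over $\mathbb Q$.

Assumption (A1) holds for every log-smooth density. It also holds for $\mu*\mathcal N(0,\varepsilon I)$, with $\beta=1/\varepsilon$, whatever the probability measure $\mu$. Assumption (A2) holds for almost every $\Sigma$.

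**Theorem 1.** *Fix $q\in[1,\infty)$, a density $\rho_0$ satisfying (A1), and a covariance $\Sigma$ satisfying (A2). For Lebesgue-almost every $m$, the target $\pi=\mathcal N(m,\Sigma)$ has the following property. If $\tilde\rho_0$ satisfies (A1) and*
$$\mathcal R_q(\tilde\rho_t\|\pi)=\mathcal R_q(\rho_t\|\pi)\quad\text{along a sequence of times tending to infinity},\tag{4}$$
*then $\tilde\rho_0$ is the image of $\rho_0$ under a symmetry.*

*More precisely, the property holds whenever the $d$ exponentials $e^{-2(1+\lambda_j)t}$ all occur in the large-time expansion of $\mathcal R_q(\rho_t\|\pi)$.*

**Theorem 2.** *Let $\pi$ be a Gaussian on $\mathbb R$ with transcendental variance. If two densities satisfy (A1), and (4) holds with $q=1$, then they are equal or are mirror images about the mean of $\pi$.*

**Remark 1.** The last condition in Theorem 1 can be checked on the curve itself. For $d=1$, it says that the decay rate is exactly $2+2/C_{\rm LSI}$, where $C_{\rm LSI}=1/\lambda$ is the log-Sobolev constant. This is the rate proposed by Domingo-Enrich & Pooladian (2023).

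**Remark 2.** Giving the birth-death term in (2) a weight $\varepsilon$ amounts, after a time change, to replacing $\lambda$ by $\lambda/\varepsilon$. For $\pi=\mathcal N(0,1)$, the conclusion of Theorem 2 thus holds for every transcendental weight, however small or large.

### 3.1 Proof

Throughout, (A1) and (A2) are in force. We first specify the solution of (3). The proof is in the appendix.

**Lemma 1.** *Equation (3) has exactly one classical solution that is continuous up to $t=0$ and satisfies $v\le C(1+|x|^2)$ on bounded time intervals. For all $t\geq0$,*
$$-Ce^{-t}(1+|x|^2)\le v_t\le e^{-t}\big(C+\tfrac12|x|^2\big),\qquad|\nabla v_t|\le Ce^{-t}(1+|x|).\tag{5}$$
*The constant is uniform over bounded translations of $\rho_0$. All derivatives of $v$ have polynomial growth, locally uniformly in $t>0$.*

By (A2), the exponents $k+\lambda\cdot N$, with $k\ge1$ and $N\in\mathbb N^d$, are distinct. Only finitely many lie below any bound. The symbol $\sim$ in an expansion means that, for every $\mu$, subtracting the terms with exponent below $\mu$ leaves $O(e^{-\mu t})$.

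**Proposition 1.** *There are real numbers $(a_n)$ such that, in $W^{1,p}(\pi)$ for every $2\le p<\infty$,*
$$v_t\sim\sum_{k\ge1}\sum_Ne^{-(k+\lambda\cdot N)t}\,p_{k,N},\qquad p_{k,N}\in\mathcal P_N.\tag{6}$$
*Here $p_{1,N}=a_NH_N$, and the terms with $k\ge2$ are determined by*
$$(k-1+\lambda\cdot N+L)\,p_{k,N}=-\sum_{0<k'<k}\ \sum_{N'\le N}\Gamma(p_{k',N'},\,p_{k-k',N-N'}).\tag{7}$$
*The bounds on the coefficients and remainders depend on $\rho_0$ only through the constant in (5).*

*Proof.* On $\mathcal P_N$, the operator in (7) has eigenvalues $k-1+\lambda\cdot(N-n)\ge1$, so it is invertible.

Suppose that $v=u+O(e^{-\mu t})$ in every $W^{1,p}(\pi)$, where $u$ is a finite sum of terms of the form in (6). By (5), this holds with $u=0$ and $\mu=1$. Hölder's inequality gives
$$\Gamma(v,v)-\Gamma(u,u)=\Gamma(v-u,v+u)=O(e^{-(\mu+1)t})\quad\text{in every }L^p(\pi).$$
Every term of $\Gamma(u,u)$ has $k\ge2$. Hence there is a finite sum $u'$ of such terms with $(\partial_t-L+1)u'=\Gamma(u,u)$. The remainder $r=v-u'$ solves $(\partial_t-L+1)r=O(e^{-(\mu+1)t})$.

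If $1+\lambda\cdot n\le\mu+\frac12$, the $n$-th Hermite coefficient of $r$ solves a scalar equation and equals $a_ne^{-(1+\lambda\cdot n)t}+O(e^{-(\mu+1)t})$ for some $a_n$. Let $\Pi$ be the projection onto the remaining modes. The spectral bound in $L^2(\pi)$ and the facts in Section 2.3 give
$$\|e^{-t}P_t\Pi f\|_{W^{1,p}(\pi)}\le C(1+t^{-1/2})\,e^{-(\mu+1/2)t}\,\|f\|_{L^p(\pi)}.$$
Duhamel's formula then yields $\Pi r=O(e^{-(\mu+1/2)t})$. This improves $\mu$ to $\mu+\frac12$, and we iterate. Since the exponents are distinct, the coefficients stabilize, and they satisfy (7) by construction. ∎

We subtract $a_0e^{-t}$ from $v$, so that $a_0=0$ from now on. We call $(a_n)_{n\ne0}$ the *amplitudes* of $\rho_0$. A symmetry $\sigma$ replaces $a_n$ by $\sigma^na_n$.

By (5), $\langle e^{p|v_t|}\rangle_\pi$ is bounded as $t\to\infty$ for each $p$. We may therefore insert (6) into Taylor's formula for the exponential and the logarithm, which gives
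$$Z_t\sim1+\sum_{k,N}Z_{k,N}\,e^{-(k+\lambda\cdot N)t},\qquad\mathcal R_q(\rho_t\|\pi)\sim\sum_{k,N}c_{k,N}\,e^{-(k+\lambda\cdot N)t}.\tag{8}$$
By (7), both $Z_{k,N}$ and $c_{k,N}$ are linear combinations of the monomials
$$a_{n_1}\cdots a_{n_k},\qquad n_1+\dots+n_k=N,\quad n_i\ne0,\tag{9}$$
with coefficients that do not depend on $\rho_0$.

Passing from $\rho_0$ to its amplitudes loses no information. We prove this in the appendix.

**Proposition 2.** *Two densities that satisfy (A1) and have the same amplitudes are equal.*

The next proposition shows how to read the amplitudes from (8). Set $\eta_j=2\lambda_j/(1+2\lambda_j)\in(0,1)$ and $F_n(q)=\prod_j(q-\eta_j)^{n_j}$. For $n\ne0$, define the positive numbers
$$B_n=\frac{q}{q-1}\big(F_n(q)-F_n(1)\big)\quad\text{if }q>1,\qquad B_n=F_n'(1)\quad\text{if }q=1.$$

**Proposition 3.** *For $n\neq0$ we have $c_{2,2n}=\frac q2\,n!\,a_n^2$. For $|n|\ge2$,*
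$$c_{|n|+1,\,2n}=B_n\,a_n\prod_j a_{e_j}^{\,n_j}+R_n,\tag{10}$$
*where $R_n$ is a fixed polynomial in the amplitudes $a_l$ with $|l|<|n|$.*

*Proof.* To second order in $v$, the divergence equals $\frac q2\mathrm{Var}_\pi(v)$. This gives the first formula.

A monomial (9) in $c_{|n|+1,2n}$ has $|n|+1$ factors, whose indices have total degree $2|n|$. If it contains $a_l$ with $|l|\ge|n|$, then $|l|=|n|$ and all its other indices have degree one. We can thus find these monomials by differentiating in $a_l$ at a point where only the amplitudes of degree one are nonzero.

At such a point, (6) is the finite sum
$$\theta(t)\cdot x+\text{a function of }t,\qquad\theta_j(t)=a_{e_j}e^{-(1+\lambda_j)t}.$$
The linearization of (3) there is $\partial_th=Lh+2\sum_j\lambda_j\theta_j\partial_jh-h$. It has the solution
$$h_t(x)=e^{-(1+\lambda\cdot l)t}\,H_l(x_1-\eta_1\theta_1,\dots,x_d-\eta_d\theta_d),$$
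because $(1+\lambda_j)\eta_j=2\lambda_j-\lambda_j\eta_j$. This is a finite sum of the form (6), and its $k=1$ part is $e^{-(1+\lambda\cdot l)t}H_l$. By uniqueness in the linearization of (7), it is the derivative of (6) in $a_l$.

For $q>1$, the corresponding variation of $\mathcal R_q$ is
$$\frac q{q-1}\Big(\langle h_t\rangle_{\mathcal N(q\theta,I)}-\langle h_t\rangle_{\mathcal N(\theta,I)}\Big)=B_l\,e^{-(|l|+1+2\lambda\cdot l)t}\prod_ja_{e_j}^{\,l_j}.$$
For $q=1$, the left side is replaced by $\partial_q\langle h_t\rangle_{\mathcal N(q\theta,I)}$ at $q=1$, and the formula is the same. This variation contributes to $c_{|n|+1,2n}$ only when $l=n$. ∎

To solve (10), we need the amplitudes of degree one to be nonzero. In our coordinates, moving the mean of the target amounts to translating $\rho_0$.

**Proposition 4.** *Let $a_n(b)$ be the amplitudes of $\rho_0(\cdot-b)$. For almost every $b\in\mathbb R^d$, we have $a_{e_j}(b)\ne0$ for all $j$.*

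*Proof.* Put
$$\phi_j(t)=\frac{e^{\lambda_jt}+2\lambda_je^{-(1+\lambda_j)t}}{1+2\lambda_j},\qquad y_j=b_j\phi_j(t),\qquad\theta_j=b_je^{-(1+\lambda_j)t}.$$
Then $\dot y_j=\lambda_jy_j-2\lambda_j\theta_j$ and $y(0)=\theta(0)=b$. Substitution in (3), together with the uniqueness in Lemma 1, shows that the solution for $\rho_0(\cdot-b)$ is
$$v^b_t(x)=v_t(x-y)+\theta\cdot x+\text{a function of }(t,b).$$
For $n\neq0$, let $\alpha_n(b,t)=e^{(1+\lambda\cdot n)t}\langle v_t^bH_n\rangle_\pi/n!$. Differentiating in $b$ gives
$$\partial_{b_j}\alpha_n=-e^{-\lambda_jt}\phi_j(t)\,(n_j+1)\,\alpha_{n+e_j}+\mathbf 1_{n=e_j}.$$
In (6), the mode $H_n$ occurs only in terms with $N\ge n$. Hence $\alpha_n(b,t)\to a_n(b)$ as $t\to\infty$, locally uniformly in $b$. It follows that all the $a_n$ are smooth, with
$$\partial_{b_j}a_n=-\frac{n_j+1}{1+2\lambda_j}\,a_{n+e_j}+\mathbf 1_{n=e_j}.$$
In particular, $\partial^la_{e_1}$ is a nonzero multiple of $a_{e_1+l}$ whenever $l\ne e_1$.

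All derivatives of a smooth function vanish almost everywhere on its zero set. So for almost every $b$ with $a_{e_1}(b)=0$, every amplitude $a_n(b)$ with $n_1$ odd is zero. By Proposition 2, $\rho_0(\cdot-b)$ is then even in $x_1$. This can happen for at most one value of $b_1$, since a probability density is not periodic. Thus $\{a_{e_1}=0\}$ is a null set. The other coordinates are treated in the same way. ∎

**Proof of Theorem 1.** If the two expansions (8) differed, their first differing term would contradict (4). So all the $c_{k,N}$ agree.

By Proposition 3, the exponential $e^{-2(1+\lambda_j)t}$ occurs exactly when $a_{e_j}\ne0$. Assume this for all $j$; by Proposition 4, it holds for almost every $m$. Since $\tilde a_{e_j}^2=a_{e_j}^2$, we may apply a symmetry to $\tilde\rho_0$ so that $\tilde a_{e_j}=a_{e_j}$ for all $j$. Induction on $|n|$ in (10) gives $\tilde a_n=a_n$ for all $n$, and Proposition 2 finishes the proof. ∎

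**Proof of Theorem 2.** Here $\lambda$ is transcendental, so (A2) holds. From $\dot Z_t=-\langle v_te^{v_t}\rangle_\pi$ we get $\frac d{dt}(e^t\log Z_t)=-e^t\,\mathrm{KL}(\rho_t\|\pi)$. Since $a_0=0$,
$$\log Z_t=e^{-t}\int_t^\infty e^s\,\mathrm{KL}(\rho_s\|\pi)\,ds.$$
The two densities therefore have the same $Z_{k,N}$. By Proposition 3, also $\tilde a_n=\pm a_n$. We use two observations.

**(i)** The coefficient of each monomial (9) in $Z_{k,N}$ belongs to $\mathbb Q(\lambda)$ and is regular at $\lambda=0$. There, (7) gives $p_{k,N}=0$ for $k\ge2$. The value at zero is thus $\langle H_{n_1}\cdots H_{n_k}\rangle_\pi$, divided by the factorials of the multiplicities of the indices. If a coefficient, or a determinant of coefficients, is nonzero at $0$, it is nonzero at our transcendental $\lambda$.

**(ii)** Fix $r\ge1$. As $k\to\infty$ through even integers, the probability measures proportional to $H_r^k\pi$ leave every compact set. So for each monic polynomial $P$ of even degree $T$,
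$$\langle PH_r^k\rangle_\pi\big/\langle x^TH_r^k\rangle_\pi\to1 .$$

Call $n$ *flipped* if $\tilde a_n\ne a_n$. By Proposition 2, it suffices to show that no index is flipped, possibly after reflecting $\tilde\rho_0$. We may assume that some amplitude is nonzero. Let $r$ be the least index with $a_r\ne0$.

*Case 1: $r$ is odd.* Reflect so that $r$ is not flipped, and suppose that $n$ is the least flipped index. The only nonzero monomial of $Z_{k+1,n+kr}$ that contains a flipped index is $a_na_r^k$. Choose $k$ large with $n+kr$ even. The coefficient of this monomial is nonzero by (i) and (ii), applied with $P=H_n$ or $P=H_nH_r$. The two values of $Z_{k+1,n+kr}$ then differ, a contradiction.

*Case 2: $r$ is even.* For large odd $k$, (i) and (ii) show that $Z_{k,kr}$ is a nonzero multiple of $a_r^k$. So $r$ is not flipped. Let $p$ be the least odd index with $a_p\ne0$, if there is one, and reflect so that $p$ is not flipped. Let $n$ and $n'$ be the least even and least odd flipped indices. An index that does not exist is set to $\infty$.

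Suppose that $T=\min\{n+r,\ n'+p\}$ is finite. Since $T+kr$ is even, every monomial of $Z_{k+2,T+kr}$ has an even number of odd indices. By minimality, the only nonzero monomials that can contain a flipped index are $a_na_r^{k+1}$ and $a_{n'}a_pa_r^k$. Hence, for every $k$,
$$A_k(\lambda)\,a_na_r+A'_k(\lambda)\,a_{n'}a_p=0.\tag{11}$$
The first term is present only if $n+r=T$, and the second only if $n'+p=T$. By (i),
$$A_k(0)=\frac{\langle H_nH_r\cdot H_r^k\rangle_\pi}{(k+1)!},\qquad A_k'(0)=\frac{\langle H_{n'}H_p\cdot H_r^k\rangle_\pi}{k!}.$$
By (ii), each is positive for large even $k$, so (11) cannot consist of one term. If both terms are present, then $(k+1)A_k(0)/A'_k(0)\to1$ along even $k$. Two of the equations (11) are then linearly independent at $0$, and so also at $\lambda$. This forces $a_na_r=0$, a contradiction. ∎

## 4 A worked example

We check (10) against a case that can be solved directly. Let $d=q=1$ and let $\rho_0$ be Gaussian. Up to a function of time, $v_t=\Theta x+Ax^2$, where
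$$\dot A=-(1+2\lambda)A+4\lambda A^2,\qquad\dot\Theta=-(1+\lambda)\Theta+4\lambda A\Theta.$$
The mean of $\rho_t$ is therefore
$$\frac{\Theta}{1-2A}=a_1e^{-(1+\lambda)t}\Big(1+\frac{2a_2}{1+2\lambda}\,e^{-(1+2\lambda)t}+\cdots\Big).$$
The KL divergence is half the squared mean plus a function of $A$. So $c_{3,4}=2a_1^2a_2/(1+2\lambda)$, in agreement with $B_2=2(1-\eta)$.

The term $a_2^2$ has exponent $2+4\lambda$, while the term carrying the sign of $a_2$ has exponent $3+4\lambda$. The gap between them comes entirely from birth-death.

## 5 Conclusion

For generic Gaussian targets, the KL curve of the WFR flow determines the initial measure up to symmetry, although the corresponding statement fails for each of its two components.

We do not know whether Theorem 1 has exceptional means when $d\ge2$. Covariances that violate (A2), including $\Sigma=I$, remain open, as do non-Gaussian targets. Our result concerns exact identification and gives no stability estimate. The expansions (8) are only claimed to be asymptotic; see Zhang (2026) for the failure of analyticity in the scalar Wasserstein case.

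## A Remaining proofs

If $v$ solves (3), then $f=e^v$ solves $\partial_tf=Lf-f\log f$. For two solutions, the difference $g=e^v-e^{\tilde v}$ therefore satisfies
$$\partial_tg=Lg-Ug,\qquad U=\frac{v+\tilde v}2+\frac{v-\tilde v}2\coth\frac{v-\tilde v}2.\tag{12}$$

**Proof of Lemma 1.** *Uniqueness.* We have $U\ge\max\{v,\tilde v\}\ge\log|g|$. So for any $K>0$, wherever $g>0$,
$$\partial_tg\le Lg+g\log(1/g)\le Lg+Kg+e^{-K}.$$
If $g_0=0$, the maximum principle for functions of growth $e^{C|x|^2}$ gives $g\le e^{K(t-1)}/K$. Letting $K\to\infty$ and exchanging the two solutions shows that $g=0$ for $t\le1$. We then iterate.

*Existence.* Assumption (A1) survives our change of coordinates, with a new $\beta$. It gives
$$\rho_0(x+y)\ge\rho_0(x)\,e^{-\nabla V_0(x)\cdot y-\beta|y|^2/2}.$$
Integrating in $y$ shows that $\rho_0$ is bounded. Taking $x=0$ shows that $v_0=\log(\rho_0/\pi)\ge-C(1+|x|^2)$. Also $\nabla^2v_0\succeq-\beta I$.

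We use the splitting scheme studied by Crucinio & Pathiraja (2025). Evolve $f=e^v$ by the semigroup $P$, and replace $f$ by $f^{e^{-h}}$ at each positive multiple of $h$. With $\tau=e^{-h\lfloor t/h\rfloor}$, the resulting function $v^h$ satisfies
$$\tau P_tv_0\le v^h_t\le\tau\log P_te^{v_0},\qquad\nabla^2v_t^h\succeq-\beta\tau I.$$
Indeed, each replacement multiplies both $v^h$ and $\tau$ by $e^{-h}$. The semigroup preserves the first two bounds by Jensen's inequality. It preserves the third by Mehler's formula, because mixtures of log-convex functions are log-convex.

The density $\pi P_te^{v_0}$ is the Langevin flow from $\rho_0$, and it is bounded uniformly in $t$. This gives the bounds on $v$ in (5) for the scheme, with $\tau$ in place of $e^{-t}$. The gradient bound follows because $v_t^h/\tau+\beta|x|^2/2$ is convex and of quadratic growth. These constants are uniform over bounded translations.

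Thus $f^h=e^{v^h}$ is locally bounded and locally Lipschitz in $x$, uniformly in $h$. Its jumps are $-hf^h\log f^h+O(h^2)$, locally uniformly. Its integral against a test function therefore changes by $O(|t-s|+h)$ between times $s$ and $t$. By the Arzelà-Ascoli argument, a subsequence converges locally uniformly on $[0,\infty)\times\mathbb R^d$. The limit is a continuous positive weak solution of $\partial_tf=Lf-f\log f$, and $v=\log f$ satisfies (5).

By (5), $(\partial_t-\Delta_\lambda)v$ has polynomial growth. Interior parabolic estimates on cylinders of fixed size then give smoothness and polynomial bounds on all derivatives. ∎

**Proof of Proposition 2.** Equal amplitudes give equal expansions (6). By Hölder's inequality, $g=e^v-e^{\tilde v}$ then decays faster than every exponential in $L^2(\pi)$.

As a function of $(v,\tilde v)$, the potential $U$ equals $1$ at the origin and has bounded first and second derivatives. With $w=1+|x|$, equations (3) and (5) therefore give
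$$|U-1|+w\,|\nabla U|+|(\partial_t-\Delta_\lambda)U|\le Ce^{-t}w^2.\tag{13}$$

For $\vartheta\in\{\frac12,1\}$, put $G=g\,e^{-\vartheta|x|^2/2}$. Then (12) becomes $\partial_tG=-SG+(2\vartheta-1)DG$, where
$$S=-\Delta_\lambda+\sum_j\lambda_j\big(\vartheta(1-\vartheta)x_j^2-\tfrac12\big)+U,\qquad D=\sum_j\lambda_j\big(x_j\partial_j+\tfrac12\big).$$
Norms and inner products are now those of $L^2(dx)$, where $S$ is symmetric and $D$ is antisymmetric. When $e^{-t}<\vartheta$, Lemma 1 shows that $G$ and its derivatives have Gaussian decay. This justifies the integrations by parts below.

On an interval where $G\ne0$, define
$$y=-\log\|G\|,\qquad\nu=\frac{(SG,G)}{\|G\|^2},\qquad Q=\frac{\|\nabla G\|^2+\|wG\|^2}{\|G\|^2}.$$
Differentiating, and using $(SG,G)^2\le\|SG\|^2\|G\|^2$, we find
$$\dot y=\nu,\qquad\dot\nu\le\frac{((\partial_tU)G,G)+(2\vartheta-1)\,([S,D]G,G)}{\|G\|^2}.\tag{14}$$
Write $\partial_tU=(\partial_t-\Delta_\lambda)U+\Delta_\lambda U$ and integrate the last term by parts. Then (13) gives
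$$|((\partial_tU)G,G)|\le Ce^{-t}Q\|G\|^2.\tag{15}$$

*Step 1: large times.* Take $\vartheta=\frac12$, so that $\|G\|$ is a constant multiple of $\|g\|_{L^2(\pi)}$. The operator $S-U$ is a harmonic oscillator with lowest eigenvalue zero. By (13), there is $T>\log2$ such that $\nu\ge cQ$ for $t\ge T$. Then (14) and (15) give $\dot\nu\le Ce^{-t}\nu$.

If $G_T\ne0$, it follows that $\nu$ stays bounded and $y$ grows at most linearly. So $G$ never vanishes and decays at most exponentially, a contradiction. Hence $g_T=0$.

*Step 2: back to time zero.* Take $\vartheta=1$, and suppose that $g_{t_0}\ne0$ for some $t_0\in(0,T)$. We work between $t_0$ and the first later time at which $G$ vanishes. Here
$$[S,D]=-2\sum_j\lambda_j^2\partial_j^2-\sum_j\lambda_jx_j\partial_jU,$$
so (13), (14) and (15) give $\dot\nu\le CQ$.

By (5), $|G|\le Ce^{-c|x|^2}$ on $[t_0,T]$. Jensen's inequality for the probability density $G^2/\|G\|^2$ yields
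$$c\,\frac{\int|x|^2G^2}{\|G\|^2}\le\log\frac{\int e^{c|x|^2}G^2}{\|G\|^2}\le C+2y.$$
Choose a constant $C_0$ with $\bar y=y+C_0\ge1$. Then $\|wG\|^2\le C\bar y\|G\|^2$, and so $\nu\ge cQ-C\bar y$ by (13).

For $C_1$ large, the quantity $E=\nu+C_1\bar y$ thus satisfies
$$E\ge c(Q+\bar y),\qquad \dot E\le CQ+C_1\nu\le CE.$$
By Grönwall's lemma, $y$ stays bounded, which is impossible as $\|G\|\to0$.

Therefore $g_t=0$ for $0<t\le T$, and $v_0=\tilde v_0$ by continuity. Normalizing gives $\rho_0=\tilde\rho_0$. ∎
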